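# Optimal Discriminator Size and Latent Sample Size for Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2022) proved that a generative adversarial network (GAN) built from ReLU networks learns any distribution on $[0,1]^d$ at the minimax rate in the $\beta$-Hölder integral probability metric, up to a logarithm when $2\beta=d$. For $n$ data points, their theorem uses a discriminator whose width times depth is of order $n^{1/2}\log^2 n$, a Lipschitz bound of order at least $n$, and $n^{2+2\beta/d}\log^6 n$ latent samples. We determine how far these requirements can be lowered. If $2\beta<d$, width times depth $n^{1/2-\beta/d}$ suffices, and we find the trade-off between size and Lipschitz bound, with a matching lower bound. If $2\beta\ge d$, bounded width and logarithmic depth suffice. For $2\beta<d$ we also find the necessary number of latent samples, up to logarithms. Under a variation constraint on the generator, $n$ latent samples suffice when $\beta\le1$, and this order is optimal. The main tool is a comparison inequality for discriminators that are too small to approximate Hölder functions to the required accuracy.

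**Keywords:** generative adversarial networks, convergence rate, discriminator size, latent sample size, lower bounds

## 1. Introduction

A GAN (Goodfellow et al., 2014; Arjovsky et al., 2017) estimates a distribution $\mu$ by the push-forward $g_\#\nu$ of a fixed source distribution $\nu$. The generator $g$ is chosen from a class $\mathcal G$ so that no function in a discriminator class $\mathcal F$ separates its output from the data. Separation is measured by the integral probability metric (IPM)
$$d_{\mathcal F}(\gamma,\gamma')=\sup_{f\in\mathcal F}\int f\,d(\gamma-\gamma').$$
Let $\widehat\mu_n$ and $\widehat\nu_m$ be the empirical distributions of independent samples $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_m\sim\nu$. We write $g_n^*$ and $g_{n,m}^*$ for any elements of $\mathcal G$ that minimize, respectively,
$$d_{\mathcal F}(\widehat\mu_n,g_\#\nu)\qquad\text{and}\qquad d_{\mathcal F}(\widehat\mu_n,g_\#\widehat\nu_m)\tag{1}$$
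to within a tolerance $\epsilon_{opt}$. We call them $\epsilon_{opt}$-minimizers.

Theorem 5 of Huang et al. (2022) bounds the expected error of both estimators, in the IPM of a $\beta$-Hölder ball, by $\epsilon_{opt}+O(n^{-\beta/d}\vee n^{-1/2})$. There is an extra factor $\log n$ in the rate when $2\beta=d$. The target is an arbitrary distribution on $[0,1]^d$. This theorem is still the reference result in the recent account of Jiao et al. (2026, Theorem 6.8).

The exponent of $n$ is minimax optimal (Singh et al., 2018; Liang, 2021), so the room for improvement lies mainly in the resources used. The proof asks the discriminator to approximate every Hölder function uniformly within $O(n^{-\beta/d})$. Such a class shatters on the order of $n$ points. Better approximation theorems can therefore save only logarithms in its size.

### 1.1 Contributions

We obtain polynomial savings by comparing the two IPMs directly. The table summarizes the case $2\beta<d$. Here $W_2$, $L_2$ and $K$ are the width, depth and Lipschitz bound of the discriminator.

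| | Huang et al. (2022) | This paper |
|---|---|---|
| Size $W_2L_2$ | $n^{1/2}\log^2n$ | $n^{1/2-\beta/d}(1\vee n^{1/d}/K)/\sqrt{\log W_2}$ |
| Lipschitz bound $K$ | order at least $n$, growing rapidly with $L_2$ | any value in $[n^{(1-\beta)_+/d},\infty]$ |
| Latent samples $m$ | $n^{2+2\beta/d}\log^6n$ | $n^{1+2\beta/d}\log n$ |
| $m$, with a variation constraint on $g$ | not considered | $n$ if $\beta\le1$; $n^{1+2(\beta-1)/d}\log^2n$ if $\beta>1$ |

We prove that every power of $n$ in the last column is optimal. The conditions on the discriminator are necessary for every generator class. They are sharp up to constants when $W_2$ is bounded or $L_2$ is at most a fixed power of $W_2$.

For $2\beta\ge d$, we reduce $W_2L_2$ to $O(\log n)$. When $2\beta=d$ is even, we also lower the rate from $n^{-1/2}\log n$ to $n^{-1/2}\sqrt{\log n}$. The generator size and the assumptions on $\mu$ and $\nu$ are those of Huang et al.

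### 1.2 Preliminaries and Notation

Throughout, $\Omega=[0,1]^d$, $n\ge2$, and logarithms are to base 2. Constants in $\precsim$ and $\asymp$ depend only on $d$ and $\beta$ unless stated otherwise. We write $\sigma(x)=x_+=x\vee0$, and $\operatorname{mid}$ for the median of three numbers. Covering numbers are denoted by $\mathcal N(t,\cdot,\cdot)$. Expectations are outer expectations where needed.

The class $\mathcal{NN}(W,L)$ consists of the ReLU networks with at most $L$ hidden layers, each of width at most $W$. For $W,L\ge2$ put
$$V(W,L)=W^2L^2\log W,\qquad P(W,L)=W^2L^2\,(\log(WL)\wedge W).$$
We always have $V\le P\precsim V\log L$. Moreover $P\asymp V$ if $W$ is bounded or $L$ is at most a fixed power of $W$. We abbreviate $V_i=V(W_i,L_i)$ and $P_i=P(W_i,L_i)$.

**Definition 1 (Hölder class).** Write $\beta=s+r$ with $s\in\mathbb N_0$ and $r\in(0,1]$. The class $\mathcal H=\mathcal H^\beta$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by 1, and whose derivatives of order $s$ are $r$-Hölder with constant 1.

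**Definition 2 ($d$-variation).** For $g=(g_1,\dots,g_d):\mathbb R\to\mathbb R^d$, let
$$\operatorname{Var}_d(g)=\max_{b\le d}\ \sup_{k,\ z_0<\dots<z_k}\Big(\sum_{i=1}^k|g_b(z_i)-g_b(z_{i-1})|^d\Big)^{1/d}.$$

For $K\in(0,\infty]$, our network classes are
$$\mathcal F=\{f\in\mathcal{NN}(W_2,L_2):\ \|f\|_\infty\le1,\ \operatorname{Lip}f\le K\},$$
$$\mathcal G_0=\{g\in\mathcal{NN}(W_1,L_1):\ g(\mathbb R)\subseteq\Omega\},\qquad \mathcal G_1=\{g\in\mathcal G_0:\ \operatorname{Var}_d(g)\le4\}.$$
The classes $\mathcal F$ and $\mathcal G_0$ are the ones used by Huang et al.

We use three standard facts.

- **(F1)** The real-valued functions in $\mathcal{NN}(W,L)$ with at most $2d$ inputs have pseudo-dimension $\precsim P(W,L)$. This combines the two upper bounds of Bartlett et al. (2019).
- **(F2)** A class of $[-1,1]$-valued functions with pseudo-dimension at most $P$, where $P\ge1$, satisfies $\log\mathcal N(t,\cdot,L^2(\lambda))\precsim P\log(2/t)$ for all $t\le1$ and all probability measures $\lambda$ (Haussler, 1995).
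- **(F3)** By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$ whenever $0<\mathbb ES^4<\infty$.

### 1.3 Outline

Section 2 states the main theorem and derives it from four lemmas. Section 3 proves the lower bounds and treats low-dimensional targets. Section 4 discusses earlier work, and Section 5 proves the remaining lemmas.

## 2. Error Analysis of GANs

### 2.1 Convergence Rates of GAN Estimators

Define
$$r_n=\begin{cases}n^{-\beta/d},&2\beta<d,\\ n^{-1/2}\sqrt{\log n},&2\beta=d,\ d\text{ even},\\ n^{-1/2}\log n,&2\beta=d,\ d\text{ odd},\\ n^{-1/2},&2\beta>d.\end{cases}$$

**Theorem 3.** There is a constant $C_0=C_0(d,\beta)$ with the following property. Let $\mu$ be any distribution on $\Omega$ and let $\nu$ be absolutely continuous on $\mathbb R$. Suppose that $W_1,L_1,W_2,L_2\ge C_0$, that $W_1^2L_1\ge C_0n$, and that
$$K\ge n^{(1-\beta)_+/d},\qquad V_2\ge n^{1-2\beta/d}\big(1\vee n^{1/d}/K\big)^2\qquad\text{if }2\beta<d,\tag{2}$$
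$$K\ge n^{1/d},\qquad L_2\log W_2\ge C_0\log n\qquad\text{if }2\beta\ge d.\tag{3}$$
Then
$$\mathbb E\,d_{\mathcal H}(\mu,g^*_\#\nu)\precsim\epsilon_{opt}+r_n$$
in each of the following cases.

1. $g^*=g_n^*$, and $\mathcal G$ is $\mathcal G_0$ or $\mathcal G_1$.
2. $g^*=g^*_{n,m}$, $\mathcal G=\mathcal G_0$, and $m\ge P_1r_n^{-2}$.
3. $g^*=g^*_{n,m}$, $\mathcal G=\mathcal G_1$, $2\beta<d$, and $m$ is a multiple of $n$. If $\beta>1$, we also require $m\ge(P_1\log P_1)^{1-2/d}n^{2\beta/d}$.

**Remark 4.** For $\beta=1$, the metric $d_{\mathcal H}$ is equivalent on $\Omega$ to the Wasserstein distance. Let $d\ge3$ and let $W_2$ be bounded. The rate $n^{-1/d}$ is attained with $K=n^{1/d}$ and $L_2\asymp n^{1/2-1/d}$. It is also attained with $K=1$ and $L_2\asymp n^{1/2}$. In both cases $m=n$ suffices for $\mathcal G_1$, with no upper limit on the size of either network.

**Remark 5.** Huang et al. have coefficient one in front of $\epsilon_{opt}$. We recover this by multiplying the discriminator's output by the constant $C$ of Lemma 9. The architecture is unchanged, and the same proof gives $\mathbb E\,d_{\mathcal H}(\mu,g^*_\#\nu)-\epsilon_{opt}\precsim r_n$ for the class $C\mathcal F$.

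**Remark 6.** A generator of bounded depth with $W_1^2\asymp n$ has $P_1\asymp n\log n$, which gives the values of $m$ in the table. When both depths are bounded, the proof of Huang et al. already yields $m\approx n^{1+2\beta/d}$ up to logarithms. Case 2 adds a condition that is independent of the discriminator, and Theorem 11 shows that it is sharp. Case 3 goes polynomially below this barrier.

### 2.2 Error Decomposition

The following lemma modifies Lemma 9 of Huang et al. in two ways. A comparison of metrics replaces uniform approximation. Also, the latent sampling error involves $\mathcal H\circ\mathcal G=\{h\circ g\}$ in place of $\mathcal F\circ\mathcal G$. The second change matters because our discriminators oscillate much more than Hölder functions do.

**Lemma 7.** Suppose that $d_{\mathcal H}(\widehat\mu_n,\gamma)\le C\,d_{\mathcal F}(\widehat\mu_n,\gamma)+\delta$ for every distribution $\gamma$ on $\Omega$. Let $(g^*,\lambda)$ be $(g_n^*,\nu)$ or $(g_{n,m}^*,\widehat\nu_m)$. Then
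$$d_{\mathcal H}(\mu,g^*_\#\nu)\le C\Big(\epsilon_{opt}+\inf_{g\in\mathcal G}d_{\mathcal F}(\widehat\mu_n,g_\#\lambda)\Big)+\delta+d_{\mathcal H}(\mu,\widehat\mu_n)+d_{\mathcal H\circ\mathcal G}(\lambda,\nu).$$

*Proof.* Apply the triangle inequality for $d_{\mathcal H}$ along $\mu,\ \widehat\mu_n,\ g^*_\#\lambda,\ g^*_\#\nu$. Bound the middle distance using the hypothesis and the definition of $g^*$. The last distance is at most $d_{\mathcal H\circ\mathcal G}(\lambda,\nu)$. ∎

#### 2.2.1 Bounding Generator Approximation Error

The variation constraint causes no approximation error, because the generator can visit the data in the order given by a space-filling curve.

**Lemma 8.** Let $W_1$, $L_1$ and $\nu$ be as in Theorem 3.

(a) Let $\bar g:\mathbb R\to\Omega$ be a left-continuous step function with at most $n$ steps. For every finite $S\subset\mathbb R$ and every $\eta>0$, there is $g\in\mathcal G_0$ with $g=\bar g$ on $S$, $\nu(g\ne\bar g)\le\eta$, and $\operatorname{Var}_d(g)\le\operatorname{Var}_d(\bar g)$.

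(b) We have $\inf_{g\in\mathcal G_1}d_{\mathcal F}(\widehat\mu_n,g_\#\nu)=0$. For $m\ge n$, almost surely $\inf_{g\in\mathcal G_1}d_{\mathcal F}(\widehat\mu_n,g_\#\widehat\nu_m)\le n/m$, and this infimum is zero if $n$ divides $m$.

#### 2.2.2 Bounding Discriminator Error

**Lemma 9.** Let $\mathcal F$ be as in Theorem 3. There is $C=C(d,\beta)$ such that all distributions $\gamma,\gamma'$ on $\Omega$ satisfy
$$d_{\mathcal H}(\gamma,\gamma')\le C\,d_{\mathcal F}(\gamma,\gamma')+Cn^{-\beta/d}.$$

The idea is as follows. At scale $n^{-1/d}$, a Hölder function can choose $n$ signs freely, but only with amplitude $n^{-\beta/d}$. A discriminator with $K\ge n^{1/d}$ can use amplitude of order one. It therefore needs only correlation $n^{-\beta/d}$ with the best sign pattern. We show that a network storing $V\le n$ bits achieves correlation of order $\sqrt{V/n}$, which leads to $V\asymp n^{1-2\beta/d}$.

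#### 2.2.3 Bounding Statistical Error

**Lemma 10.**

(a) $\mathbb E\,d_{\mathcal H}(\mu,\widehat\mu_n)\precsim r_n$.

(b) $\mathbb E\,d_{\mathcal H\circ\mathcal G_0}(\widehat\nu_m,\nu)\precsim m^{-\beta/d}+m^{-1/2}\log m+\sqrt{P_1/m}$.

(c) If $2\beta<d$, then $\mathbb E\,d_{\mathcal H\circ\mathcal G_1}(\widehat\nu_m,\nu)\precsim m^{-\beta/d}+1_{\{\beta>1\}}\,m^{-1/2}(P_1\log P_1)^{1/2-1/d}$.

### 2.3 Proof of Theorem 3

By Lemma 9, we may use Lemma 7 with $\delta=Cn^{-\beta/d}\le Cr_n$. Lemma 10(a) bounds the term $d_{\mathcal H}(\mu,\widehat\mu_n)$. It remains to bound the generator term and the latent term.

In case 1, the generator term vanishes by Lemma 8(b), and the latent term vanishes because $\lambda=\nu$.

In case 2, we have $m\ge C_0nr_n^{-2}\ge n$. The generator term is at most $n/m\precsim r_n$, and each term in Lemma 10(b) is $\precsim r_n$.

In case 3, the generator term vanishes. Lemma 10(c) and the condition on $m$ bound the latent term by a multiple of $n^{-\beta/d}$. ∎

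## 3. Optimality and Extension of the Main Theorem

### 3.1 Lower Bounds

Theorem 3 is a guarantee for every approximate minimizer. The corresponding risk is
$$R=\sup_\mu\ \mathbb E\,\sup\{d_{\mathcal H}(\mu,g_\#\nu):\ g\in\mathcal G\text{ is an }r_n\text{-minimizer}\},$$
where $\mu$ ranges over the distributions on $\Omega$. We write $R_n$ and $R_{n,m}$ for the two objectives in (1). Lemma 7 holds for all approximate minimizers at once, so Section 2.3 shows that $R\precsim r_n$ under the conditions of Theorem 3.

**Theorem 11.** Let $2\beta<d$ and $D\ge1$, and let $n\ge n_0(d,\beta,D)$. Implied constants here may depend on $D$.

(a) Let $\mathcal G$ be any nonempty class of measurable maps $\mathbb R\to\Omega$, and let $W_2,L_2\ge2$. If $R_n\le Dr_n$, or if $R_{n,m}\le Dr_n$ for some $m$, then
$$K\succsim n^{(1-\beta)_+/d},\qquad P_2\succsim n^{1-2\beta/d}\big(1\vee n^{1/d}/K\big)^2.$$

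(b) Let $W_1$, $L_1$ and $\nu$ be as in Theorem 3, and let $W_2$, $L_2$ and $K$ be arbitrary. If $m\ge2$ and $R_{n,m}\le Dr_n$, then
$$m\succsim n^{1+2\beta/d}\quad\text{for }\mathcal G=\mathcal G_0,\qquad m\succsim n^{1+2(\beta-1)_+/d}\quad\text{for }\mathcal G=\mathcal G_1.$$

(c) If in (b) we have $\mathcal G=\mathcal G_0$ and $\nu$ is uniform on $[0,1]$, then $m\succsim V_1r_n^{-2}$.

Part (c) shows that, for generators of bounded depth, even the logarithm in case 2 of Theorem 3 is needed.

*Proof.* Let $e_1$ be the first basis vector. Testing with $(|x_1|\wedge1)^\beta$ if $\beta\le1$, and with a multiple of $\sin x_1$ otherwise, gives
$$d_{\mathcal H}(\delta_0,\delta_{te_1})\succsim t^{\beta\wedge1},\qquad 0<t\le1.\tag{4}$$

**Part (a).** Couple samples from two targets $\mu,\mu'$, and use the same latent sample for both. If $d_{\mathcal F}(\widehat\mu_n,\widehat\mu_n')\le r_n/4$, the two objectives differ by at most $r_n/4$ at every $g$. An $r_n/2$-minimizer of one is then an $r_n$-minimizer of both. By the triangle inequality,
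$$2Dr_n\ge d_{\mathcal H}(\mu,\mu')\ \mathbb P\big(d_{\mathcal F}(\widehat\mu_n,\widehat\mu_n')\le r_n/4\big).\tag{5}$$

For the bound on $K$, assume $K<\infty$. Take $\mu=\delta_0$ and $\mu'=\delta_{te_1}$ with $t=1\wedge r_n/(4K)$. The probability in (5) is one, so $t^{\beta\wedge1}\precsim r_n$ by (4). For large $n$ this forces $t<1$, and hence $K\succsim r_n^{1-1/(\beta\wedge1)}=n^{(1-\beta)_+/d}$.

For the bound on $P_2$, divide $\Omega$ into $N=M^d$ equal cubes, where $M=\lfloor c_1n^{1/d}\rfloor$. Let $x_k^\pm$ be the centre of cube $k$ shifted by $\pm e_1/(4M)$. For $\xi\in\{\pm1\}^N$, let $\mu_\xi$ be uniform on the points $x_k^{\xi_k}$.

The $2N$ points $x_k^\pm$ are $1/(2M)$-separated. A sum of smooth bumps therefore gives $d_{\mathcal H}(\mu_\xi,\mu_{-\xi})\ge cM^{-\beta}$ with $c=c(d,\beta)>0$. Choose $c_1\le1$ so that this is at least $4Dr_n$.

Couple the samples from $\mu_\xi$ and $\mu_{-\xi}$ by using the same cube labels, and let $\widehat p_k$ be the frequency of label $k$. The probability in (5) is at most $1/2$, so for every $\xi$,
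$$\frac{r_n}8\le\mathbb E\sup_{f\in\mathcal F}\sum_k\xi_k\widehat p_k\big(f(x_k^+)-f(x_k^-)\big).$$

The functions $(x,y)\mapsto f(x)-f(y)$ lie in $\mathcal{NN}(2W_2,L_2)$, so they have pseudo-dimension $\precsim P_2$ by (F1). On our pairs they are bounded by $2\wedge K/(2M)$. Average over uniform $\xi$, and apply Dudley's entropy integral conditionally on $\widehat p$, using (F2) with the weights $\widehat p_k^2/\|\widehat p\|_2^2$. This gives
$$r_n\precsim(1\wedge K/M)\sqrt{P_2}\ \mathbb E\|\widehat p\|_2.$$
Since $\mathbb E\|\widehat p\|_2^2\le1/N+1/n\precsim1/n$, the claim follows.

**Part (b).** Let $N=\lfloor m/2\rfloor\wedge\lfloor n/4\rfloor$, $k=\lfloor m/(2N)\rfloor$ and $p=Nk/m$. Set $t=1$ for $\mathcal G_0$ and $t=(2N)^{-1/d}$ for $\mathcal G_1$. The target is $\mu=(1-p)\delta_0+p\delta_{te_1}$.

Using the order statistics of the latent sample, with $Z_{(0)}=-\infty$, put $I_i=(Z_{((i-1)k)},Z_{(ik)}]$ for $1\le i\le2N$. In each pair $I_{2i-1},I_{2i}$, select an interval of larger $\nu$-mass. Let $\bar g^+$ equal $te_1$ on the selected intervals and zero elsewhere. Define $\bar g^-$ in the same way using the other interval of each pair.

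Both maps have at most $2N+1\le n$ steps and $d$-variation at most $t(2N)^{1/d}$. Both push $\widehat\nu_m$ forward to $\mu$. By Lemma 8(a), there are elements of $\mathcal G$ that agree with them on the latent sample and outside sets of arbitrarily small $\nu$-mass.

The objective value of these generators is $d_{\mathcal F}(\widehat\mu_n,\mu)\le2|\widehat\mu_n(\{te_1\})-p|$. By Chebyshev's inequality, this is at most $r_n$ with probability at least $1/2$ for large $n$. This event is independent of the latent sample, and on it both generators are $r_n$-minimizers. The triangle inequality and (4) give
$$R_{n,m}\succsim t^{\beta\wedge1}\,\mathbb E\sum_{i=1}^N|\nu(I_{2i})-\nu(I_{2i-1})|.$$

The masses $\nu(I_i)$ have the joint law of $E_i/E$. Here $E$ is a sum of $m+1$ independent standard exponential variables, and the $E_i$ are sums over disjoint groups of $k$ of them. The ratios are independent of $E$. Each summand therefore has mean $\mathbb E|E_1-E_2|/(m+1)$, which is $\succsim\sqrt k/m$ by (F3). Since $k\asymp m/N$, we obtain
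$$t^{\beta\wedge1}\sqrt{N/m}\precsim n^{-\beta/d}.\tag{6}$$

If $m\le n$, then $N\asymp m$ and $t\ge m^{-1/d}$, so (6) implies $m\succsim n$. Thus $N\asymp n$ in every case. Substituting the two values of $t$ into (6) proves (b).

**Part (c).** Divide $[0,1]$ into $2N$ equal intervals, with latent counts $m_1,\dots,m_{2N}$. By Lemma 13(a) and (d) below, we can choose $N\asymp V_1\wedge m$ with $N\le m$ so that $\mathcal G_0$ realizes every assignment of the values $0$ and $e_1$ to these intervals. The realization is exact on the latent sample and outside a set of arbitrarily small measure. We clip the output to keep it in $\Omega$.

In each consecutive pair, assign $e_1$ to an interval with the larger count, and $0$ to the other. The intervals assigned $e_1$ have $\nu$-mass $1/2$ and $\widehat\nu_m$-mass
$$\widehat q=\frac1m\sum_{i=1}^N(m_{2i-1}\vee m_{2i}).$$
The difference $m_1-m_2$ has second moment $m/N\ge1$ and fourth moment at most $4(m/N)^2$. By (F3), $q:=\mathbb E\widehat q\ge\frac12+\frac14\sqrt{N/m}$. Changing one latent point changes $\widehat q$ by at most $1/m$, so its variance is at most $1/m$. By (b), this is $\precsim1/n$.

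Take $\mu=(1-q)\delta_0+q\delta_{e_1}$. The objective value of our generator has mean $\precsim n^{-1/2}$. For large $n$, it is thus an $r_n$-minimizer with probability at least $1/2$. Hence $\sqrt{N/m}\precsim R_{n,m}\le Dr_n$. For large $n$ this forces $V_1\le m$, and then $m\succsim V_1r_n^{-2}$. ∎

### 3.2 Learning Low-dimensional Distributions

For targets of intrinsic dimension $d^*$, Huang et al. (2022, Section 3.1) use $W_2L_2\asymp n^{d/(2d^*)}\log^2n$. Our argument removes the ambient dimension from this exponent. We assume a covering bound and, unlike them, allow no additive noise.

**Theorem 12.** Let $2\beta<d^*\le d$. Suppose that $\mu$ is supported on $\mathcal X\subseteq\Omega$, where $\mathcal N(t,\mathcal X,\|\cdot\|_2)\le C_{\mathcal X}t^{-d^*}$ for $0<t\le1$. In case 1 of Theorem 3, replace (2) by
$$K\ge n^{1/d^*},\qquad V_2\ge n^{1-2\beta/d^*}.$$
Then $\mathbb E\,d_{\mathcal H}(\mu,(g_n^*)_\#\nu)\precsim\epsilon_{opt}+n^{-\beta/d^*}$. The constants, including $C_0$, may also depend on $d^*$ and $C_{\mathcal X}$.

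The proof is in Section 5.4.

## 4. Discussion and Related Works

The closest work is Huang et al. (2022), whose estimators and network classes we adopt. Our generator rests on the interpolation lemma of Yang et al. (2022). Chen et al. (2020) treat targets with Hölder densities, Jiao et al. (2023) treat norm-constrained discriminators, and Chakraborty and Bartlett (2024) refine the notion of intrinsic dimension. Stéphanovitch et al. (2024) use a discriminator class smaller than a Hölder ball, for targets that are smooth push-forwards. Lemma 9 assumes nothing about either measure.

An IPM depends only on the convex hull of its function class (Müller, 1997). Zhang et al. (2018) used this principle to compare neural net distances with standard metrics, drawing on Bach (2017) for shallow networks. Our contribution is the sharp quantitative comparison in terms of width, depth and Lipschitz bound. The signs in Lemma 14 use the hashing schemes of Alon et al. (1999) and Charikar et al. (2002), together with the fourth moment method (Berger, 1997). Theorem 11(a) develops the observation of Arora et al. (2017) that discriminators of low capacity confuse distant distributions. Jiao et al. (2023) use Rademacher complexity in a related way for approximation lower bounds.

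Control of the regularity of approximating networks is also studied by Kunkel and Trabs (2024) and Hong and Kratsios (2024). Lemma 17 obtains a bounded Lipschitz constant at the rate of Shen et al. (2022), using subgrids in the spirit of Yarotsky (2018). Ordering points along a space-filling curve is a classical device (Platzman and Bartholdi, 1989), and Stéphanovitch et al. (2022) relate Lipschitz generators to short paths through the data. The improved critical logarithm comes from the Fourier argument of Bobkov and Ledoux (2021), and we claim no novelty for that method.

Our results have limitations. The lower bounds cover only $2\beta<d$, and they concern the worst approximate minimizer, so a particular training algorithm could do better. Logarithmic gaps remain between $V$ and $P$ for some architectures, and in the latent sample size for $\mathcal G_1$ when $\beta>1$. As in Huang et al., $K$ bounds the Lipschitz constant of the function, while individual weights may be large.

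## 5. Proofs of Technical Lemmas

### 5.1 Bounding Generator Approximation Error

*Proof of Lemma 8.* We use Lemma 3.1 of Yang et al. (2022). Let $W\ge7d+1$ and $L\ge2$. Then $\mathcal{NN}(W,L)$ contains every continuous piecewise linear map $\mathbb R\to\mathbb R^d$ that is constant on its two unbounded pieces and has at most $(W-d-1)\lfloor\frac{W-d-1}{6d}\rfloor\lfloor\frac L2\rfloor+2$ breakpoints. For large $C_0$, this allows $2n$ breakpoints.

(a) Replace each jump of $\bar g$, at a point $\tau$, by linear interpolation on $[\tau,\tau+\eta']$. The result $g$ lies in $\mathcal G_0$. For small $\eta'$, the open transition intervals miss $S$ and have total $\nu$-mass at most $\eta$.

To bound the variation, fix a coordinate and points $z_0<\dots<z_k$. The sum in Definition 2 is convex in the interpolation parameters of the points lying in transition intervals. Within each interval, these parameters form a nondecreasing sequence in $[0,1]$. The maximum over this polytope is attained at a vertex, where every parameter is 0 or 1. There the sum is at most $\operatorname{Var}_d(\bar g)^d$.

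(b) The Hilbert curve is a continuous surjection $\Gamma:[0,1]\to\Omega$ that maps dyadic intervals of length $2^{-jd}$ onto cubes of side $2^{-j}$. Consequently $\|\Gamma(s)-\Gamma(t)\|_\infty\le4|s-t|^{1/d}$. Relabel the data so that $X_i=\Gamma(t_i)$ with $t_1\le\dots\le t_n$. Any step function taking the values $X_1,\dots,X_n$ in this order has $d$-variation at most 4.

For the first claim, place the jumps at the $i/n$-quantiles of $\nu$. Part (a) gives $g\in\mathcal G_1$ with $d_{\mathcal F}(\widehat\mu_n,g_\#\nu)\le2\eta$.

For the second claim, the $Z_j$ are almost surely distinct. Place the jumps so that step $i$ contains $m_i\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$ latent points, and apply (a) with $S=\{Z_j\}$. The objective is at most $\sum_i|m_i/m-1/n|\le n/m$, and this sum is zero if $n$ divides $m$. ∎

### 5.2 Bounding Discriminator Error

Fix integers $w\ge2$ and $l\ge1$, and put $V=\lceil w^2l^2\log w\rceil$. Call a map *small* if it belongs to $\mathcal{NN}(Cw,Cl)$. Here $C$ may depend on $d$ and on a fixed integer $A$ appearing in the statements below. A bounded number of compositions, linear combinations, absolute values, maxima and medians of small maps is small.

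#### 5.2.1 Arithmetic and Data Fitting

**Lemma 13.** Let $Q\le w^{Al}$ be a positive integer. There are small functions that compute:

(a) $\lfloor x\rfloor$ on $\bigcup_{k=0}^Q[k,k+1-\delta]$, for any given $\delta\in(0,1)$;

(b) $\operatorname{dist}(x,\mathbb Z)$ on $[-Q,Q]$;

(c) $ij$ and $i\bmod p$ for integers $0\le i,j\le Q$, where $p$ is any given positive integer;

(d) any given map $i\mapsto\varepsilon_i$ from $\{0,\dots,V-1\}$ to $\{\pm1\}$;

(e) any given 1-Lipschitz function on $\Omega$, up to a uniform error $\precsim V^{-1/d}$.

*Proof.* Put $t=Al+1$, so that $w^t\ge2Q$.

(a) The function $\theta(x)=\operatorname{mid}(0,1+x/\delta,1)$ is 1 for $x\ge0$ and 0 for $x\le-\delta$. For $j=t-1,\dots,0$, replace $x$ by $x-w^j\sum_{b=1}^{w-1}\theta(x-bw^j)$. Each step removes one base-$w$ digit, using width $O(w)$ and bounded depth. What remains is the fractional part, which we subtract from the input.

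(b) The map $x\mapsto\operatorname{dist}(wx,2\mathbb Z)$ sends $[0,1]$ to itself and has $w$ linear pieces. Its $t$-fold iterate is $\operatorname{dist}(w^tx,2\mathbb Z)$. Evaluate this iterate at $2|x|/w^t$ and divide by 2.

(c) For every $l'\ge1$, some $\phi\in\mathcal{NN}(9w+1,l')$ satisfies $|\phi(x,y)-xy|\le6w^{-l'}$ on $[-1,1]^2$ (Lu et al., 2021; in this form, Huang et al., 2022, Section 5.3.2). With $l'=(2A+5)l$, the number $Q^2\phi(i/Q,j/Q)$ is within $1/4$ of $ij$. Add $1/2$ and apply (a). For the remainder, use $i-p\lfloor i/p\rfloor$ and (a) with $\delta=1/(2p)$.

(d), (e) We use Theorem 1.1 of Shen et al. (2022). For all $N,L\in\mathbb N$, a 1-Lipschitz function on $[0,1]^d$ is approximated uniformly within
$$131\sqrt d\,\big(N^2L^2\log_3(N+2)\big)^{-1/d}$$
by a network of width $3^{d+3}\max\{d\lfloor N^{1/d}\rfloor,N+2\}$ and depth $11L+18+2d$. This gives (e).

For (d), apply the theorem in dimension one to a 1-Lipschitz function with values $\varepsilon_i/(2V)$ at the points $i/V$. Take $N=w$, and let $L$ be a large enough multiple of $l$ that the approximant $\phi$ has error at most $1/(4V)$. Then $\operatorname{mid}(-1,4V\phi(i/V),1)=\varepsilon_i$. ∎

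The next lemma is the source of the saving in size.

**Lemma 14.** Let $N\le w^{Al}$, and let $a_0,\dots,a_{N-1}$ be real numbers of which at most $N_+$ are positive. There is a small function $s$ with $s(i)\in\{-1,0,1\}$ for $0\le i<N$ and
$$\sum_ia_is(i)\ge\frac13\Big(2+\frac{N_+}V\Big)^{-1/2}\sum_i(a_i)_+.$$

*Proof.* Choose a prime $p$ with $N+3<p\le2(N+3)$. Let $\theta_0,\dots,\theta_3,\alpha_0,\alpha_1$ be independent and uniform on $\{0,\dots,p-1\}$. Define
$$\xi_i=\operatorname{mid}\Big(-1,\ \Big(\sum_{k=0}^3\theta_ki^k\bmod p\Big)-\frac{p-1}2,\ 1\Big),\qquad q_i=\big((\alpha_0+\alpha_1i)\bmod p\big)\bmod V.$$
By polynomial interpolation over $\mathbb F_p$, the variables $\xi_i\in\{-1,0,1\}$ are four-wise independent. They have mean zero and variance $1-1/p\ge4/5$. Similarly, $\mathbb P(q_i=q_j)\le\lceil p/V\rceil/p\le1/V+1/p$ for $i\ne j$.

Put $S_b=\sum_{i:q_i=b}a_i\xi_i$ and $v_b^2=\sum_{i:q_i=b}a_i^2$. Conditionally on $\alpha$, we have $\mathbb ES_b^2\ge\frac45v_b^2$ and $\mathbb ES_b^4\le3v_b^4$. By (F3), the conditional mean of $|S_b|$ is at least $v_b/3$.

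Let $n_b$ count the indices with $q_i=b$ and $a_i>0$. The Cauchy–Schwarz inequality gives
$$\sum_bv_b\ge\sum_{i:a_i>0}a_i\,n_{q_i}^{-1/2}.$$
For $a_i>0$ we have $\mathbb En_{q_i}\le1+N_+/V+N/p\le2+N_+/V$. By Jensen's inequality,
$$\mathbb E\sum_b|S_b|\ge\frac13\Big(2+\frac{N_+}V\Big)^{-1/2}\sum_i(a_i)_+.$$

Fix $\theta$ and $\alpha$ for which $\sum_b|S_b|$ is at least its mean. Choose $\varepsilon_b\in\{\pm1\}$ with $\varepsilon_bS_b=|S_b|$, and set
$$s(i)=\varepsilon_{q_i}\xi_i=|\varepsilon_{q_i}+\xi_i|-1.$$
Then $\sum_ia_is(i)=\sum_b|S_b|$. Computing $\xi_i$ and $q_i$ takes a bounded number of operations on integers at most $4p^4\le w^{A'l}$, where $A'$ depends only on $A$. Thus $s$ is small by Lemma 13(c) and (d). ∎

#### 5.2.2 Comparison at a Single Scale

Let $\psi(x)=\sigma(1/4-\|x\|_\infty)$ and $\psi_j=2^{jd}\psi(2^j\cdot)$. For distributions $\gamma,\gamma'$ on $\Omega$, put
$$\rho=\gamma-\gamma',\qquad\Delta_j=\|\psi_j*\rho\|_{L^1(\mathbb R^d)},\qquad a_k(u)=\int\psi(2^jx+u-k)\,d\rho(x).$$
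Since $\psi_j*\rho$ has integral zero, a change of variables gives
$$\Delta_j=2\int_{[0,1)^d}\sum_{k\in\mathbb Z^d}\big(a_k(u)\big)_+\,du.\tag{7}$$

From now on, assume that $W_2\ge C_1w$ and $L_2\ge C_1l$. The constant $C_1$ is large enough that the small functions constructed in Lemmas 15 and 17 lie in $\mathcal{NN}(W_2,L_2)$.

**Lemma 15.** Let $1\le2^j\le w^{Al}$. If the support of $\gamma$ is covered by $N_j$ balls of radius $2^{-j}$, then
$$\Delta_j\precsim(1\vee2^j/K)\,(1+N_j/V)^{1/2}\,d_{\mathcal F}(\gamma,\gamma').$$

*Proof.* Fix $u\in[0,1)^d$ and put $M=2^j+2$. The coefficient $a_k(u)$ vanishes unless $k\in\{0,\dots,M-1\}^d$. It can be positive only if its bump meets the support of $\gamma$, so at most $O(N_j)$ coefficients are positive. Index $k$ by $i(k)=\sum_{b=1}^dk_bM^{b-1}$, and take $s$ from Lemma 14.

We claim that
$$F(y)=\sum_{k\in\{0,\dots,M-1\}^d}s(i(k))\,\psi(y-k)$$
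is small on all of $\mathbb R^d$. The corresponding unsigned sum is
$$B(y)=\sigma\Big(\tfrac14-\max_b\operatorname{dist}(y_b,\{0,\dots,M-1\})\Big).$$
The distance here equals $|y_b-\bar y_b|+\operatorname{dist}(\bar y_b,\mathbb Z)$, where $\bar y_b=\operatorname{mid}(0,y_b,M-1)$. So $B$ is small by Lemma 13(b).

Applying Lemma 13(a) to each $y_b+1/2$ gives a small map $\mathbf k(y)$ that equals $k$ whenever $\|y-k\|_\infty\le1/4$ and $k\in\{0,\dots,M-1\}^d$. Outside these cubes $B$ vanishes. Therefore
$$F(y)=\operatorname{mid}\big(-B(y),\ s(i(\mathbf k(y))),\ B(y)\big)$$
for every $y$, which proves the claim.

The bumps are 1-Lipschitz and have disjoint supports, so $\operatorname{Lip}F\le1$ and $|F|\le1/4$. Hence $f(x)=(1\wedge K2^{-j})F(2^jx+u)$ belongs to $\mathcal F$. By Lemma 14,
$$d_{\mathcal F}(\gamma,\gamma')\ge\int f\,d\rho\succsim(1\wedge K2^{-j})(1+N_j/V)^{-1/2}\sum_k\big(a_k(u)\big)_+.$$
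Integrate over $u$ and use (7). ∎

#### 5.2.3 Combining the Scales

We use a standard Littlewood–Paley argument. The Fourier transform $\widehat\psi$ is smooth, real and even, with $\widehat\psi(0)>0$. Choose a closed ball $U$ centred at zero on which it does not vanish. Choose real even Schwartz functions $\Phi$ and $\Theta$ such that $\widehat\Phi$ is supported in $U$, $\widehat\Phi=1$ near zero, and $\widehat\Theta\widehat\psi=1$ on $U$. Define $\Phi_j$ and $\Theta_j$ by the same scaling as $\psi_j$.

For bounded continuous $h$, put $h_0=h*\Phi_0$ and $h_j=h*(\Phi_j-\Phi_{j-1})$ for $j\ge1$. The kernel $\Phi$ has integral one, and all its higher moments vanish. Taylor's formula gives
$$\|h-h*\Phi_j\|_\infty+\|h_j\|_\infty\precsim2^{-j\beta},\qquad h\in\mathcal H^\beta.\tag{8}$$

**Lemma 16.** For bounded continuous $h$ and every integer $J\ge0$,
$$\Big|\int h\,d\rho\Big|\precsim\sum_{j=0}^J\|h_j\|_\infty\Delta_j+\|h-h*\Phi_J\|_\infty.$$

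*Proof.* The kernel defining $h_j$ has Fourier support in $2^jU$, so $h_j=h_j*\Theta_j*\psi_j$. Since $\psi$ is even,
$$\Big|\int h_j\,d\rho\Big|=\Big|\int(h_j*\Theta_j)(\psi_j*\rho)\,dx\Big|\le\|\Theta\|_{L^1}\|h_j\|_\infty\Delta_j.$$
Sum over $j$ and use $\sum_{j\le J}h_j=h*\Phi_J$. ∎

For $\beta=1$ and bounded $K$, summing over the scales would lose a logarithm. We avoid this by approximating the coarse scales directly. Let $\Pi$ be the coordinatewise projection onto $\Omega$.

**Lemma 17.** Let $h\in\mathcal H^1$, and let $M$ be a positive integer with $M\le2V^{1/d}$ and $M\le w^{Al}$. There is a small function $f$ with $\|f\|_\infty\le1$, $\operatorname{Lip}f\precsim1$, and $\|f-h\|_{L^\infty(\Omega)}\precsim1/M$.

*Proof.* Take an approximant $\phi$ of $h$ from Lemma 13(e), and set $v_k=M\phi(\Pi(k/M))$ for $k\in\mathbb Z^d$. Since $|\phi-h|\precsim1/M$ on $\Omega$, there is $\Lambda=\Lambda(d)$ with $|v_k-v_{k'}|\le\Lambda\|k-k'\|_\infty$. Define the $3\Lambda$-Lipschitz function
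$$F(y)=\sup_{k\in\mathbb Z^d}\big(v_k-3\Lambda\|y-k\|_\infty\big),\qquad y\in[0,M]^d.$$

Let $k^0$ be a lattice point nearest to $y$. If $t=\|y-k\|_\infty\ge1$, then
$$v_k-3\Lambda t\le v_{k^0}+\Lambda(t+\tfrac12)-3\Lambda t\le v_{k^0}-\tfrac32\Lambda\le v_{k^0}-3\Lambda\|y-k^0\|_\infty.$$
So the supremum is attained at some $k$ with $\|y-k\|_\infty<1$, and $|F(y)-v_{k^0}|\le\frac32\Lambda$. It follows that $|F(Mx)/M-h(x)|\precsim1/M$ on $\Omega$.

It remains to represent $F$ by a small function. For $e\in\{0,1,2,3\}^d$, let $D_e(y)$ be the $\ell_\infty$-distance from $y$ to $e+4\mathbb Z^d$. By Lemma 13(b), a small function computes $D_e$ on $[0,M]^d$. By Lemma 13(a), a small map $\mathbf k_e$ returns the nearest point of $e+4\mathbb Z^d$ whenever $y\in[0,M]^d$ and $D_e(y)\le3/2$. Put
$$F_e(y)=M\phi\big(\Pi(\mathbf k_e(y)/M)\big)-3\Lambda D_e(y)-T\sigma(D_e(y)-1).$$

Where $D_e\le3/2$, we have $F_e\le F$ for every $T\ge0$. By compactness, the same holds on the rest of $[0,M]^d$ once $T$ is large. Equality holds at $y$ when $e$ is the residue class of the maximizer found above. Thus $F=\max_eF_e$ on $[0,M]^d$, and $f(x)=\operatorname{mid}(-1,F(M\Pi x)/M,1)$ has the required properties. ∎

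#### 5.2.4 Proof of Lemma 9

**Step 1: Choice of parameters.** Take $A=1$, $w=\lfloor W_2/C_1\rfloor$ and $l=\lfloor L_2/C_1\rfloor$. For large $C_0$, we have $V\asymp V_2$ and $l\log w\ge L_2\log W_2/(4C_1)$.

We claim that $w^l\ge n$ if $C_0$ is large. Under (3) this is immediate. Under (2),
$$(1-2\beta/d)\log n\le\log V_2\le3\log W_2+2\log L_2,$$
and the right side is $o(L_2\log W_2)$ as $W_2\wedge L_2\to\infty$.

Let $J=\lfloor d^{-1}\log n\rfloor$ and $\kappa=1\vee n^{1/d}/K$. Lemma 15 with $N_j\asymp2^{jd}$ gives, for $j\le J$,
$$\Delta_j\precsim\big(1+2^j/K+\kappa\,2^{jd/2}V^{-1/2}\big)\,d_{\mathcal F}(\gamma,\gamma').\tag{9}$$

**Step 2: Summation.** By (8), (9) and Lemma 16,
$$d_{\mathcal H}(\gamma,\gamma')\precsim(1+\Sigma_1+\Sigma_2)\,d_{\mathcal F}(\gamma,\gamma')+n^{-\beta/d},$$
where
$$\Sigma_1=K^{-1}\sum_{j=0}^J2^{j(1-\beta)},\qquad\Sigma_2=\kappa V^{-1/2}\sum_{j=0}^J2^{j(d/2-\beta)}.$$

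If $2\beta\ge d$, then $K\ge2^J$, so $\Sigma_1\precsim1$. Also $\kappa=1$ and $V_2\ge(L_2\log W_2)^2\ge\log^2n$, so $\Sigma_2\le(J+1)V^{-1/2}\precsim1$.

If $2\beta<d$, then (2) gives $\Sigma_2\precsim\kappa V^{-1/2}n^{1/2-\beta/d}\precsim1$. For $\beta\ne1$, it also gives $\Sigma_1\precsim n^{(1-\beta)_+/d}/K\le1$. If $K=\infty$, then $\Sigma_1=0$.

**Step 3: The case $\beta=1$, $d\ge3$, $1\le K<\infty$.** Let $M=\lceil(V\wedge n)^{1/d}\rceil$. By (2), $M^d\succsim n/K^2$. For $h\in\mathcal H^1$, take $f$ from Lemma 17. A fixed positive multiple of $f$ lies in $\mathcal F$, so $\int f\,d\rho\precsim d_{\mathcal F}(\gamma,\gamma')$.

The residual $\widetilde h=(h-f)\circ\Pi$ has Lipschitz constant $\precsim1$ and supremum norm $\precsim1/M$. Hence $\|\widetilde h_j\|_\infty\precsim2^{-j}\wedge M^{-1}$. Repeating Step 2 for $\widetilde h$ replaces $\Sigma_1$ by
$$K^{-1}\sum_{j=0}^J(1\wedge2^j/M)\precsim K^{-1}(1+\log K)\precsim1,$$
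where we used $2^J/M\precsim K^{2/d}$. This completes the proof. ∎

### 5.3 Bounding Statistical Error

*Proof of Lemma 10.* (a) Except when $2\beta=d$ is even, this is the bound in Section 2.2.3 of Huang et al. (2022); see also Schreuder (2020).

Suppose that $\beta=d/2$ is an integer. Fix a smooth compactly supported $\chi$ equal to 1 on $\Omega$. For $h\in\mathcal H$, the function $v=\chi h$ lies in a fixed multiple of $\mathcal H$. Its weak derivatives up to order $\beta$ are uniformly bounded and have a fixed compact support. Thus $\int|\widehat v(\omega)|^2(1+|\omega|)^d\,d\omega\precsim1$.

Put $\rho=\mu-\widehat\mu_n$ and $J=\lfloor d^{-1}\log n\rfloor$. By (8), Fourier inversion for $v*\Phi_J$, and the Cauchy–Schwarz inequality,
$$d_{\mathcal H}(\mu,\widehat\mu_n)\precsim n^{-1/2}+\Big(\int_{2^JU}|\widehat\rho(\omega)|^2(1+|\omega|)^{-d}\,d\omega\Big)^{1/2}.$$
Since $\mathbb E|\widehat\rho(\omega)|^2\le1/n$, the expectation is $\precsim\sqrt{(\log n)/n}$.

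(b) Let $\lambda$ be any distribution on $\mathbb R$. For $h\in\mathcal H$, Jensen's inequality gives
$$\|h\circ g-h\circ g'\|_{L^2(\lambda)}\le\sqrt d\,\|g-g'\|_{L^2(\lambda)}^{\beta\wedge1}.$$
Also $\log\mathcal N(t,\mathcal H,L^\infty(\Omega))\precsim t^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1961). For $\mathcal G\subseteq\mathcal G_0$ and a constant $c>0$, it follows that
$$\log\mathcal N(t,\mathcal H\circ\mathcal G,L^2(\lambda))\precsim t^{-d/\beta}+\log\mathcal N\big(ct^{1/(\beta\wedge1)},\mathcal G,L^2(\lambda)\big).\tag{10}$$

Symmetrization and Dudley's bound give
$$\mathbb E\,d_{\mathcal H\circ\mathcal G}(\widehat\nu_m,\nu)\precsim\delta+m^{-1/2}\int_\delta^1\sup_\lambda\sqrt{\log\mathcal N(t,\mathcal H\circ\mathcal G,L^2(\lambda))}\,dt.\tag{11}$$
Take $\delta=m^{-\beta/d}\vee m^{-1/2}$. The term $\delta$ and the first term of (10) together contribute $\precsim m^{-\beta/d}$ if $2\beta<d$, and $\precsim m^{-1/2}\log(2m)$ otherwise.

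By (F1) and (F2), applied to each coordinate, the second term of (10) is $\precsim P_1\log(2/t)$. It contributes $\precsim\sqrt{P_1/m}$.

(c) Let $q$ be the quantile function of $\lambda$, and let $v$ be a coordinate of $g\circ q$ with $g\in\mathcal G_1$. Splitting the integral into progressions of step $s$ gives
$$\int_0^{1-s}|v(x+s)-v(x)|^d\,dx\le4^ds,\qquad0<s<1.$$
So $v$ lies in a fixed ball of the Besov space $B^{1/d}_{d,\infty}(0,1)$.

A ball of $B^a_{p,\infty}(0,1)$ with $a>(1/p-1/2)_+$ has $L^2$ entropy $O(t^{-1/a})$ (Edmunds and Triebel, 1996, Section 3.3). Composition with $q$ is an isometry from $L^2(\lambda)$ into $L^2(0,1)$. Therefore $\log\mathcal N(t,\mathcal G_1,L^2(\lambda))\precsim t^{-d}$, uniformly in $\lambda$, $W_1$ and $L_1$.

If $\beta\le1$, both terms of (10) are $\precsim t^{-d/\beta}$, and (11) gives $m^{-\beta/d}$.

If $\beta>1$, then $d\ge3$. Splitting the integral at $(P_1\log P_1)^{-1/d}$, the second term of (10) contributes at most a multiple of
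$$m^{-1/2}\int_0^1\Big(t^{-d/2}\wedge\sqrt{P_1\log(2/t)}\Big)dt\precsim m^{-1/2}(P_1\log P_1)^{1/2-1/d}.\qquad∎$$

### 5.4 Proof of Theorem 12

Take $A=\lceil1/d^*\rceil$ and $J=\lfloor(\log n)/d^*\rfloor$. Choose $w$ and $l$ as in Section 5.2.4. The same argument gives $w^l\ge n$, so $2^J\le w^{Al}$.

Apply Lemma 15 with $\gamma=\widehat\mu_n$ and $N_j\precsim2^{jd^*}$. We have $K\ge2^J$ and
$$\sum_{j=0}^J2^{-j\beta}\big(1+2^{jd^*/2}V^{-1/2}\big)\precsim1.$$
Lemma 16 and (8) then give the hypothesis of Lemma 7 with $C\precsim1$ and $\delta\precsim n^{-\beta/d^*}$.

For the statistical error, take $\rho=\mu-\widehat\mu_n$ in (7). For each $u$, at most $O(2^{jd^*})$ of the disjoint bump supports meet $\mathcal X$. If $p_k$ is the $\mu$-mass of the $k$-th support, then $\mathbb E|a_k(u)|\le\sqrt{p_k/n}$. The Cauchy–Schwarz inequality gives $\mathbb E\Delta_j\precsim2^{jd^*/2}n^{-1/2}$. By Lemma 16 and (8),
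$$\mathbb E\,d_{\mathcal H}(\mu,\widehat\mu_n)\precsim n^{-1/2}\sum_{j=0}^J2^{j(d^*/2-\beta)}+2^{-J\beta}\precsim n^{-\beta/d^*}.$$
Lemmas 7 and 8(b) finish the proof. ∎
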